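# On the Cost of Learning to Be Trusted by Many Social Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Hebbar and Langbort, a news source maximizes the accuracy of its audience subject to being believed by every identity group. We ask how much the source must lose in $T$ rounds when it has to learn the groups' preferences from noiseless believe/don't-believe answers. We allow finitely many groups and source types, with a separate unknown attitude of each group toward each type. Each group is assumed to favour negative news on average.

Let $k$ be the number of groups that are indifferent at equilibrium. We show that, as $T\to\infty$, every policy loses at least $(k^{3/2}/\sqrt2-o(1))\ln\ln T$ rounds' worth of equilibrium utility at almost every population whose equilibrium is partially informative. A single policy loses at most $(k^{3/2}/\sqrt2+2k+o(1))\ln\ln T$ at almost every such population. The exponent $3/2$ and the leading constant are therefore sharp. The same law holds for almost every nondegenerate linear program over a cube with unknown constraints and a known positive objective, when infeasible proposals earn nothing.

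## I. INTRODUCTION

According to Social Identity Theory [1], people care about the standing of their own group relative to others, and this concern affects which news they accept [2]. Hebbar and Langbort [3] turned this observation into a game of persuasion [4]. A sender wants its audience to be accurate, but earns nothing unless every identity group believes it. For two groups they compute the optimal encoding, and they show that a sender who does not know its audience can locate that encoding by bisection. They leave open both richer populations and learning from realized play.

Bisection treats all questions as equally cheap. In the game itself, every answer of "don't believe" costs the sender a full round of utility. We therefore ask how much trust a sender must lose in order to learn how to be trusted.

For one unknown threshold, this is the posted-price problem of Kleinberg and Leighton [5]. Approaching the threshold cautiously from the safe side gives the optimal regret $\Theta(\log\log T)$. For one buyer with a linear valuation in $d$ dimensions, Liu, Paes Leme and Schneider [6] obtain $O(d\log\log T+d\log d)$. Doubly logarithmic regret is also known for persuading one receiver. Feng, Tang and Xu [7] prove $O(d\,2^{d}\log\log T)$ for unknown preferences over $d$ states, together with an $\Omega(\log\log T)$ lower bound. Li and Lin [8] treat an unknown prior with binary actions, and Pan et al. [9] treat an unknown scalar bias. Several unknown constraints are considered by Bei, Chen and Zhang [10] and by Choo, Goldberg and Teh [11], who count queries rather than regret. To our knowledge, the dependence of the regret on the number of constraints has not been determined.

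Suppose that $k$ groups constrain the sender at equilibrium. The optimal encoding then has $k$ free entries, while the constraints that determine it have $k^2$ unknown coefficients. One might expect the coefficient of $\ln\ln T$ to be of order $k$ or $k^2$. We prove that, for almost every population in our model, it is
$$\frac{k^{3/2}}{\sqrt2}+O(k).$$
Unlike the bounds in [5]–[7], ours are asymptotic in $T$ at a fixed population or on a small neighbourhood of one. In return, they identify the leading constant.

Section II sets out the model, and Section III describes the game. Section IV states the main theorem and explains the exponent. Section V gives the algorithm, along with extensions to bandit feedback and to other linear programs. Proofs are in the Appendix.

Our methods borrow from several literatures. The algorithm combines the cautious search of [5] with the reuse of an inexact Jacobian, a trade-off familiar from Newton-type methods [12]. The lower bound uses the product structure of communication protocols, and is in the spirit of round lower bounds for pointer chasing [13]. Its analytic ingredient is the Radon transform inequality of Oberlin and Stein [14].

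## II. OUR MODEL

The source has a uniform state $X\in\{0,1\}$ and an independent type $\theta\in\{1,\dots,d\}$, with known probabilities $\pi_\theta>0$. The sender transmits a message $Y\in\{a,b\}$ using an *encoding* $\sigma=(m,n)\in\Sigma=[0,1]^{2d}$, where
$$m_\theta=\mathbf P(Y=a\mid X=1,\theta),\qquad n_\theta=\mathbf P(Y=b\mid X=0,\theta).$$
A receiver belongs to one of $G$ groups, sees $\sigma$ and $Y$, and forms an estimate $\hat X$. In the example of [3], the source is a politician from party $\theta$, the state $X=1$ means corrupt, and the messages $a$ and $b$ accuse and exonerate.

### A. Receiver Utility

A receiver in group $i$ obtains
$$\lambda_a^i\,\mathbf 1\{\hat X=X\}+\lambda_s^i\,u_i^{\rm id}(\hat X,\theta),\qquad \lambda_a^i>0,\quad \lambda_s^i\ge0.$$
The first term rewards accuracy and the second rewards status. Behaviour depends only on the *attitudes*
$$\beta_{i\theta}=\frac{\lambda_s^i}{\lambda_a^i}\big(u_i^{\rm id}(1,\theta)-u_i^{\rm id}(0,\theta)\big).$$
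Thus $\beta_{i\theta}$ measures how much group $i$ enjoys thinking that a politician from party $\theta$ is corrupt. We call $\beta\in\mathbb R^{G\times d}$ the *population* and write $\beta_i$ for its rows.

The model of [3] has $G=d=2$, with attitude $-\lambda_s\Delta_I/\lambda_a$ toward the in-group and $\lambda_s\Delta_O/\lambda_a$ toward the out-group. With more parties, we let a group feel differently about different out-groups.

### B. Sender Utility

A group *believes* $\sigma$ if decoding $a$ as $1$ and $b$ as $0$ is a best response. The encoding is *trusted* if every group believes it, and is *rejected* otherwise. Define
$$Q(\sigma)=\sum_\theta\pi_\theta(m_\theta+n_\theta-1),\qquad U(\sigma)=\frac{1+Q(\sigma)}2 .$$
Here $Q$ is a rescaled version of the quality of information in [3], and $U$ is the probability that a believing receiver is correct. As in [3], the sender earns $U(\sigma)$ if $\sigma$ is trusted and $0$ otherwise.

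## III. REPEATED GAME OVER THE INFORMATION CHANNEL

### A. Receiver Optimal Strategy

Put $\phi_\theta(\sigma)=\pi_\theta(n_\theta+1-m_\theta)$ and
$$g_i(\sigma)=Q(\sigma)-\langle\beta_i,\phi(\sigma)\rangle. \tag{1}$$
Consider the gain from following a message instead of contradicting it, multiplied by the probability of that message and divided by $\lambda_a^i$. For $b$ it equals
$$\tfrac12\sum_\theta\pi_\theta\big[n_\theta(1-\beta_{i\theta})-(1-m_\theta)(1+\beta_{i\theta})\big]=\tfrac12 g_i(\sigma).$$
For $a$, the same calculation gives $\frac12g_i(\sigma)+\langle\beta_i,\pi\rangle$. Throughout, we use the following counterpart of the condition $\Delta_O>\Delta_I$ in [3].

**Assumption III.1.** $\langle\beta_i,\pi\rangle>0$ for every group $i$.

Under this assumption, group $i$ believes $\sigma$ exactly when $g_i(\sigma)\ge0$.

### B. Sender Optimal Strategy

A sender who knows $\beta$ solves the linear program
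$$\max\ Q(\sigma)\quad\text{over}\quad K(\beta)=\{\sigma\in\Sigma:\ g_i(\sigma)\ge0\text{ for all }i\}. \tag{2}$$
Let $Q^*$ be its value and $U^*=(1+Q^*)/2$. Always sending $a$ is trusted, so $Q^*\ge0$ and $U^*\ge1/2$. If $Q^*=0$, that encoding is optimal. If $Q^*=1$, the truthful encoding is optimal. We study the remaining, *partially informative*, case $0<Q^*<1$.

A partially informative population is *regular* if (2) has a unique optimizer $\sigma^*$ and exactly $2d$ constraints, including those defining $\Sigma$, are active there. The groups with $g_i(\sigma^*)=0$ are *pivotal*, and $k=k(\beta)$ is their number. Then $\sigma^*$ lies in the relative interior of a $k$-dimensional face $F$ of $\Sigma$.

**Lemma III.1.**

(i) Lebesgue-almost every partially informative population is regular.

(ii) A regular population has $1\le k\le\min\{G,d\}$. It has a compact neighbourhood $\mathcal N$ of regular populations with the same pivotal groups and the same face $F$. On $\mathcal N$, the optimizer $\sigma^*$ is continuous, the pivotal $g_i$ are affine coordinates on $\operatorname{aff}F$, and there is a constant $C$ such that
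$$|\sigma-\sigma^*|\le C\,(U^*-U(\sigma))\qquad\text{for all }\sigma\in K(\beta). \tag{3}$$

**Example III.1.** Every $k\ge1$ occurs on an open set of populations. Take $G=k<d$ and give group $i$ one rival party: $\beta_{i,i+1}=2/\pi_{i+1}$, with all other attitudes zero. Let $p=\pi_2+\dots+\pi_{k+1}$.

Trust requires $n_\theta+1-m_\theta\le Q/2$ for each rival $\theta$, so $Q\le pQ/2+1-p$. Equality holds exactly when $m\equiv1$, $n_\theta=Q/2$ for rivals, and $n_\theta=1$ otherwise. The population is therefore regular, with $Q^*=(1-p)/(1-p/2)$ and $k$ pivotal groups. Nearby populations are also regular with $k$ pivotal groups. They include populations with $\beta_{ii}<0<\beta_{i\theta}$ for all $\theta\ne i$.

### C. Playing Without Knowledge of the Population

Now let $\beta$ be fixed but unknown. In round $t$ the sender announces $\sigma_t$ and the receivers best respond. Under *itemized feedback* the sender learns which groups believed. Under *aggregate feedback* it learns only whether $\sigma_t$ was trusted. A *policy* is a measurable, possibly randomized, rule for choosing $\sigma_t$ from past feedback. Its regret and its number of rejections are
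$$R_T=\sum_{t\le T}\big(U^*-U(\sigma_t)\mathbf 1\{\sigma_t\in K(\beta)\}\big),\qquad D_T=\#\{t\le T:\sigma_t\notin K(\beta)\}.$$
Every term of $R_T$ is nonnegative, and $R_T\ge U^*D_T$.

## IV. ANALYTICAL RESULTS

Write
$$\underline c_k=\frac{k^{3/2}}{\sqrt2},\qquad \bar c_k=\frac{k^{3/2}}{\sqrt2}+2k .$$

**Theorem IV.1.** Under Assumption III.1, the following hold.

(a) Fix any policy with itemized feedback. For almost every partially informative $\beta$, with probability one,
$$\liminf_{T\to\infty}\frac{R_T}{U^*\ln\ln T}\ \ge\ \underline c_{k(\beta)} .$$

(b) There is one deterministic policy, using aggregate feedback and knowing neither $T$ nor $k$, such that for every regular $\beta$,
$$\limsup_{T\to\infty}\frac{R_T}{U^*\ln\ln T}\ \le\ \bar c_{k(\beta)} .$$

For the news agency, the leading cost depends on the audience only through $U^*$ and the number of groups on the verge of disbelief, up to the $2k$ term. Being told which groups objected can save no more than that term.

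An exceptional set in (a) is unavoidable, since a policy may simply guess the optimizer of one population. Part (a) follows from a finite-horizon inequality that holds uniformly over policies.

**Proposition IV.2.** Let $\beta^0$ be regular with $k$ pivotal groups, and let $\beta$ be uniform on a sufficiently small cube centred at $\beta^0$. There is a constant $C$ with the following property. For every policy with itemized feedback and every $\delta\in(0,1)$, with probability at least $1-C\delta$,
$$\ln T\ \le\ C\,e^{D_T/\underline c_k}\,\ln\frac{2+R_T}{\delta}\qquad\text{for all }T\ge1. \tag{4}$$

So even a sender who tolerates regret polylogarithmic in $T$ must be rejected $(\underline c_k-o(1))\ln\ln T$ times. Knowing the horizon and having a good initial estimate do not remove this cost.

**Corollary IV.3.** For every sufficiently small cube $\mathcal C$ centred at a regular population with $k$ pivotal groups,
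$$(\underline c_k-o(1))\ln\ln T\ \le\ \inf_{\text{policies}}\ \sup_{\beta\in\mathcal C}\frac{\mathbf E R_T}{U^*}\ \le\ \bar c_k\ln\ln T+O(1).$$
This holds for both kinds of feedback, and the policies may depend on $\mathcal C$ and $T$.

The following heuristic explains the constant. A sender who knows $\sigma^*$ to within $e^{-L}$ can afford about $e^L$ trusted rounds between rejections. The timing of one rejection thus carries about $L$ digits of information, and these concern essentially one group.

Suppose that a cycle of $k$ rejections, one per group, raises $L$ to $(1+\epsilon)L$. Each correction moves the point at which the other groups' constraints matter. To predict its effect, the sender needs the roughly $k^2$ slopes of the constraints to an average of $\epsilon L/2$ digits. Keeping them up to date takes $\epsilon^2L/2$ new digits per slope per cycle. Equating $k^2\epsilon^2L/2$ with the available $kL$ gives $\epsilon=\sqrt{2/k}$. One unit of $\ln L$ then costs $k/\epsilon=k^{3/2}/\sqrt2$ rejections.

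## V. EXPLOITING THE RECEIVERS' ANSWERS

### A. Learning from one rejection

A search along a line locates one point on a group's boundary. Our policy instead lowers a discretized paraboloid toward that boundary. The level of the first rejection reveals the boundary's position. The location of that rejection on the paraboloid reveals all its slopes at once, to a lower precision.

Fix a regular $\beta^0$ and number its pivotal groups $1,\dots,k$. Group indices are read modulo $k$, and $g_i^0$ denotes (1) at $\beta^0$. For a large constant $A$ and $s\in\mathbb Z$, put
$$\mu=1/\bar c_k,\qquad r_s=\exp(-Ae^{\mu s}),\qquad \kappa_s=r_s/r_{s-k}. \tag{5}$$
Both $r_s$ and $\kappa_s$ decrease with $s$. Stage $s$ produces an affine function $u_s$ on $\operatorname{aff}F$, which estimates the constraint of group $s$ to precision $r_s$.

> **Algorithm 1.** Local policy near $\beta^0$.
>
> *Initialization:* $u_s=g_s^0|_{\operatorname{aff}F}$ for $-k<s\le0$.
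>
> For $s=1,2,\dots$:
>
> 1. Set $N_l=\lceil 28k\,\kappa_{s-l}/\kappa_s\rceil$ for $0\le l<k$. Set $N=N_{k-1}$, $\zeta=r_s/(28kN)$ and $\Lambda=r_{s-k}/\zeta$. Define the affine functions $v_l=N(u_{s-l}/r_{s-l}-3)$ for $1\le l<k$.
> 2. For $j=\lfloor\Lambda\rfloor,\lfloor\Lambda\rfloor-1,\dots$ in turn, run through all $q\in\mathbb Z^{k-1}$ with $|q_l|\le N_l$. Play the point of $\operatorname{aff}F$ at which $v=q$ and $u_{s-k}=\zeta(j+|q|^2/2)$. Stop at the first rejection.
> 3. With $(j,q)$ the rejected pair, set $u_s=u_{s-k}-\zeta\big(j-|q|^2/2+\langle q,v\rangle\big)$.

**Proposition V.1.** There are $A$ and a closed cube $\mathcal C$ of regular populations centred at $\beta^0$ on which Algorithm 1 is well defined. For a constant $C$, all $\beta\in\mathcal C$ and all $T\ge3$, it satisfies
$$D_T\le\bar c_k\ln\ln T+C,\qquad R_T\le U^*D_T+C .$$

The policy of Theorem IV.1(b) finds a suitable cube using very infrequent test rounds. It is described in Appendix D.

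### B. Learning from realized messages

Hebbar and Langbort [3] ask about a sender who sees only realized play. We consider the following *bandit feedback*. In each round one reader is drawn independently from a fixed distribution that gives every group positive probability. The sender sees that reader's group, the realized message and the reader's estimate. Readers still know the announced encoding, and regret is defined as before. Let $V_T$ count the rounds in which the observed estimate contradicts the message.

**Corollary V.2.** Under bandit feedback, the following hold.

(a) For every policy and almost every partially informative $\beta$, with probability one, if $R_T$ is bounded by a power of $\ln T$ for large $T$, then $\liminf V_T/\ln\ln T\ge\underline c_k$.

(b) One policy has $\limsup V_T/\ln\ln T\le\bar c_k$ and $\mathbf ER_T=O(\ln\ln T)$ at every regular $\beta$.

### C. Other linear programs

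**Corollary V.3.** Let $U$ be a known positive affine function on $[0,1]^p$. Let $g_1,\dots,g_G$ be affine constraints whose coefficients are all unknown, and let infeasible proposals earn zero. Call an instance regular if it has a unique optimizer with exactly $p$ active constraints, $k\ge1$ of which are unknown. Then Theorem IV.1(a) holds for almost every regular instance, and Theorem IV.1(b) holds for every regular instance.

## VI. CONCLUSIONS AND FUTURE WORKS

For almost every partially informative population satisfying Assumption III.1, learning to be trusted asymptotically costs $(k^{3/2}/\sqrt2+O(k))\ln\ln T$ rounds of equilibrium utility. The cost per pivotal group grows like $\sqrt k$, because an adjustment made for one group changes what the sender needs to know about the others.

We have not determined the term of order $k$, and the global policy is not designed for short horizons. We have also not treated degenerate populations or receivers who make mistakes. Finally, the lower bound says nothing about families of measure zero, such as populations with $d\ge3$ in which each group regards all out-groups alike. It would be interesting to know how the cost falls when the sender knows such structure in advance.

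## APPENDIX: PROOFS OF THE RESULTS

### A. Proof for Lemma III.1

Raising $m_\theta$ and $n_\theta$ by the same amount increases $Q$ and leaves $\phi$ unchanged. Hence every optimizer has $\max\{m_\theta,n_\theta\}=1$ for all $\theta$. The smallest face of $\Sigma$ containing an optimizer therefore has dimension at most $d$, and $\phi$ is injective on it.

(i) Fix a face of dimension $j$ and a set of $j+1$ groups. Consider the pairs $(\sigma,\beta)$ such that $\sigma$ is in the relative interior of the face, $Q(\sigma)>0$, and these groups have $g_i(\sigma)=0$. At such pairs $\phi(\sigma)\ne0$, so they form a manifold of dimension $j+Gd-(j+1)=Gd-1$. Its projection to the populations is null. Outside finitely many null sets, then, at most $2d$ constraints are active at any encoding with $Q>0$.

Suppose next that the optimizer is not unique. Then $K(\beta)$ has an optimal edge. Let the smallest face of $\Sigma$ containing this edge have dimension $j+1$. At least $j$ of the $g_i$ vanish along the edge.

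The directions in this face that preserve $Q$ form a space $W$ of dimension $j$, and the linear part $\dot\phi$ of $\phi$ is injective on $W$. The direction $w\in W\setminus\{0\}$ of the edge satisfies $\langle\beta_i,\dot\phi(w)\rangle=0$ for $j$ groups. So a $j\times j$ determinant vanishes, and this determinant is a nonzero polynomial in $\beta$. This again confines $\beta$ to finitely many null sets.

A unique optimizer is a vertex and has at least $2d$ active constraints. This proves (i).

(ii) If $k=0$, then $\sigma^*$ maximizes $Q$ locally, hence globally, on $\Sigma$. This contradicts $Q^*<1$. The bound $k\le d$ was shown above.

The slacks of the $2d$ active constraints are affine coordinates centred at $\sigma^*$. Near $\sigma^*$, the set $K(\beta)$ is their nonnegative orthant. The function $U^*-U$ is a linear combination of these slacks, and uniqueness forces all its coefficients to be positive. Independence of the slacks, positivity of the coefficients, and strictness of the other constraints at the common zero of the slacks all persist under small changes of $\beta$. The remaining claims follow. ∎

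### B. Proof for Proposition IV.2

Number the pivotal groups $1,\dots,k$. Condition on the policy's random seed and on the non-pivotal rows of $\beta$. The policy is then a deterministic function of the pivotal groups' answers. Constants $C$ do not depend on these conditioned values, the policy, $\delta$ or $T$. They may depend on a number $\eta\in(0,1)$, which is chosen in Step 4 as a function of $k$.

We use the following case of the theorem of Oberlin and Stein [14]. Let $k\ge2$, and let $\mathcal Rf(\omega,z)$ be the integral of $f$ over the hyperplane $\{\xi\in\mathbb R^k:\langle\omega,\xi\rangle=z\}$. Then
$$\int_{S^{k-1}}\int_{\mathbb R}|\mathcal Rf(\omega,z)|^{k+1}\,dz\,d\omega\ \le\ C\,\|f\|_{(k+1)/k}^{k+1}. \tag{6}$$

**Step 1: Coordinates.** Let $x=(g_1^0,\dots,g_k^0)$. This map is defined on all encodings and gives coordinates on $\operatorname{aff}F$. Write $x^*=x(\sigma^*)$. By (3), and because a rejection costs at least $1/2$,
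$$\text{the regret of round }t\text{ is at least }|x(\sigma_t)-x^*|/C. \tag{7}$$

On $\operatorname{aff}F$, the equation $g_i=0$ can be written as
$$x_i=\xi_{ii}+\sum_{j\ne i}\xi_{ij}x_j, \tag{8}$$
where $\xi_i\in\mathbb R^k$ is a smooth function of $\beta_i$ that vanishes at $\beta_i^0$.

This function is a submersion at $\beta_i^0$. Indeed, $g_i=x_i-\langle\beta_i-\beta_i^0,\phi\rangle$, so it suffices that $x_i$ and the $\phi_\theta$ span the affine functions on $\operatorname{aff}F$. By (1), their span contains $Q$, and hence every $x_j$. It also contains the constants, because $Q\neq0$ at $x=0$.

For a small cube, it follows that the $\xi_i$ are independent, with bounded densities supported in $[-1,1]^k$. Moreover, $x^*\in[-1,1]^k$ is the unique solution of the $k$ equations (8).

**Step 2: Stages and posteriors.** A *stage* ends whenever some pivotal group disbelieves. There are countably many possible histories at the end of stage $s$, and we discard those of probability zero. Stage $0$ is the empty history.

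Given such a history, the consistent rows form a product set $S_1(s)\times\dots\times S_k(s)$. The rows therefore remain independent. Let
$$B_i(s)=-\ln(\text{prior probability of }S_i(s)),$$
and let $f_{i,s}$ be the posterior density of $\xi_i$. The sets $S_i(s)$ shrink with $s$. We may thus choose versions of the densities for which $e^{-B_i(s)}f_{i,s}$ is pointwise nonincreasing in $s$. In particular, $f_{i,s}\le Ce^{B_i(s)}$.

Let $p_{i,s}(x)$ be the integral of $f_{i,s}$ over $(\xi_{ij})_{j\ne i}$, with $\xi_{ii}$ determined by (8). Change variables from $(\xi_{ii})_i$ to $x^*$, keeping the other entries fixed. The Jacobian is bounded, so the posterior density of $x^*$ is at most $C\prod_ip_{i,s}(x)$. Define
$$h_i(s)=\ln p_{i,s}(x^*),\qquad H(s)=\sum_ih_i(s).$$
These are almost surely finite, and $H(0)\le C$. For every nonnegative function $\Psi$ determined by the history,
$$\mathbf E\big[e^{-H(s)}\Psi(x^*)\mid\text{history}\big]\le C\int_{[-1,1]^k}\Psi(x)\,dx. \tag{9}$$
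The monotonicity of the densities gives
$$h_i(s')-h_i(s)\le B_i(s')-B_i(s)\qquad(s'\ge s). \tag{10}$$

Next, $p_{i,s}(x)$ is at most the integral of $f_{i,s}$ over the hyperplane (8) in $\xi_i$-space. For $k\geq2$, the map from $x$ to the parameters $(\omega,z)$ of this hyperplane is injective, with Jacobian bounded below on $[-1,1]^k$. Hence (6) yields
$$\int_{[-1,1]^k}p_{i,s}^{k+1}\le C\Big(\int f_{i,s}^{1+1/k}\Big)^k\le C\|f_{i,s}\|_\infty\le Ce^{B_i(s)}. \tag{11}$$
For $k=1$ we have $p_{i,s}=f_{i,s}$, and (11) is immediate.

**Step 3: Three estimates.** Put $\epsilon_s=\delta/(s+1)^2$ and condition on the history at the end of stage $s$. Each of the following estimates fails with conditional probability at most $C\epsilon_s$.

*First*, (9), (11) and Markov's inequality give, for every $i$,
$$(k+1)h_i(s)\le B_i(s)+H(s)+\ln(1/\epsilon_s). \tag{12}$$

*Second*, consider the sequence of encodings that the policy would play from now on if no pivotal group ever disbelieved. This sequence is determined by the history. Let $\bar x_N$ be the average of $x$ over its first $N$ terms, and put
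$$\Psi_s(x)=\sum_{N\in\{1,2,4,\dots\}}N^{(1-\eta)k}\big(1+N|x-\bar x_N|\big)^{-k-1}.$$
Its integral is at most $C\sum_N N^{-\eta k}\le C$. So (9) and Markov's inequality give
$$\Psi_s(x^*)\le e^{H(s)}/\epsilon_s. \tag{13}$$

*Third*, let $\tau_i\le\infty$ be the index of the first term of that sequence which group $i$ disbelieves. The $\tau_i$ are conditionally independent, and stage $s+1$ has length $\tau=\min_i\tau_i$. If $\tau<\infty$, call the smallest $i$ with $\tau_i=\tau$ the *speaker* of that stage. We claim that, when $\tau<\infty$,
$$B_i(s+1)-B_i(s)\le\ln(1/\epsilon_s)+\begin{cases}(1+\eta)\ln\tau&\text{if }i\text{ is the speaker},\\0&\text{otherwise.}\end{cases} \tag{14}$$

To see this, let $P_i(t)$ and $\bar P_i(t)$ be the conditional probabilities of $\tau_i=t$ and $\tau_i>t$. The left side of (14) equals $-\ln P_i(\tau)$ if $\tau_i=\tau$, and $-\ln\bar P_i(\tau)$ otherwise. There are three ways for (14) to fail.

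- The speaker $i$ has $P_i(\tau_i)<\epsilon_s\tau_i^{-1-\eta}$. For each $i$, this has probability at most $\epsilon_s\sum_tt^{-1-\eta}$.
- Group $i$ ties with another group $j$ and has $P_i(\tau_i)<\epsilon_s$. By independence, this has probability at most $\sum_tP_j(t)\epsilon_s\le\epsilon_s$ for each pair.
- Group $i$ has $\tau_i>\tau$ and $\bar P_i(\tau)<\epsilon_s$. Then $\tau_i>t_0$, where $t_0$ is the least $t$ with $\bar P_i(t)<\epsilon_s$. This has probability at most $\epsilon_s$.

Summing over $s$, we find that (12)–(14) hold at all stages where they are defined, with probability at least $1-C\delta$. We work on this event, which does not depend on $T$.

**Step 4: A linear recursion.** Fix $T$. Let $S$ be the number of stages completed by round $T$, and put $\ell=\ln((2+R_T)/\delta)$. Since $S\le D_T\le2R_T$, we have $\ln(1/\epsilon_s)\le C\ell$ for $s\le S$. Let
$$M(s)=\max\{0,H(0),\dots,H(s)\},$$
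with $M(s)=M(0)$ for $s<0$.

Suppose that $\tau'\ge1$ rounds of stage $s+1$ occur by round $T$. Choose a power of two $N\in(\tau'/2,\tau']$. By (7), $N|x^*-\bar x_N|\le CR_T$. Hence (13) gives
$$(1-\eta)\ln\tau'\le M(s)/k+C\ell. \tag{15}$$
With $\gamma=(1+\eta)/(1-\eta)$, inequalities (14) and (15) imply, for $s\le S$,
$$\sum_iB_i(s)\le\frac\gamma k\sum_{j=0}^{s-1}M(j)+Cs\ell. \tag{16}$$

Let $s_i\le s$ be the last stage whose speaker was $i$, or $0$ if there was none. By (10) and (14), $h_i(s)\le h_i(s_i)+Cs\ell$. Applying (12) at stage $s_i$ gives
$$(k+1)h_i(s)\le B_i(s)+M(s_i)+C(s+1)\ell .$$
The nonzero $s_i$ are distinct, so $\sum_iM(s_i)\le\sum_{l=0}^{k-1}M(s-l)$. Summing over $i$ and using (16), we obtain
$$(k+1)H(s)\le\sum_{l=0}^{k-1}M(s-l)+\frac\gamma k\sum_{j=0}^{s-1}M(j)+C(s+1)\ell .$$
The right side is nonnegative and nondecreasing in $s$, so $H(s)$ may be replaced by $M(s)$ on the left. Thus
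$$kM(s)\le\sum_{l=1}^{k-1}M(s-l)+\frac\gamma k\sum_{j=0}^{s-1}M(j)+C(s+1)\ell. \tag{17}$$

Put $\nu=1/\underline c_k$ and $\rho=e^\nu$. We have $k^3\nu^2=2$ and $(k-1)\nu\le1$. The bounds $e^\nu\ge1+\nu+\nu^2/2$ and $e^{-z}\ge1-z+z^2/2-z^3/6$ give
$$k(\rho-1)-1+\rho^{1-k}\ \ge\ \frac1k+\nu-\frac{(k-1)\nu^2}2-\frac\nu3\ >\ \frac1k .$$
Dividing by $\rho-1$ shows that we can fix $\eta$ so small that
$$\sum_{l=1}^{k-1}\rho^{-l}+\frac{\gamma}{k(\rho-1)}<k. \tag{18}$$

Since $(s+1)\rho^{-s}$ is bounded and (18) is strict, induction in (17) gives $M(s)\le C'\ell\rho^s$ for $-k<s\le S$, with a sufficiently large constant $C'$. The first $T$ rounds meet at most $S+1$ stages. By (15),
$$\ln T\le\ln(S+1)+C\ell\rho^S\le C\ell\rho^{D_T},$$
which is (4). ∎

### C. Proof for Proposition V.1

Let $y_s$ be the true function $g_s$ restricted to $\operatorname{aff}F$, so that $y_s=y_{s-k}$. We maintain the invariant
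$$u_s=c_sy_s+e_{s,0}+\sum_{l=1}^{k-1}e_{s,l}\,y_{s-l},\qquad |c_s-1|\le\tfrac14,\qquad |e_{s,0}|+\sum_{l=1}^{k-1}|e_{s,l}|\,r_{s-l}\le\frac{r_s}4. \tag{19}$$

By Lemma III.1 there is $\bar r>0$ with the following property, uniformly on $\mathcal N$. Every point of $\operatorname{aff}F$ with $\max_i|y_i|\le\bar r$ lies in $F$, is believed by all non-pivotal groups, and has $|U^*-U|\le C\max_i|y_i|$. Choose $A$ so large that
$$8r_{1-k}\le\bar r,\qquad\sum_{s>-k}\kappa_s\le\frac1{8k}. \tag{20}$$
Then choose $\mathcal C\subset\mathcal N$ so small that (19) holds for $-k<s\le0$, with $|c_s-1|\le1/8$.

Fix $s\ge1$ and assume (19) at all earlier indices.

**Step 1: The estimates are good coordinates.** Write $u=(u_j)$ and $y=(y_j)$, where $s-k\le j<s$. For positive weights $w$, let $\|y\|_w=\max_j|y_j|/w_j$. We use the *current* weights $w_j=r_j$ and the *old* weights $w_j=r_{j-k}$. For both,
$$|u_j-c_jy_j|\le\tfrac14w_j\max\{1,\|y\|_w\}. \tag{21}$$
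Indeed, the current weight of the variable $y_{j-l}$ is at most $r_{j-l}$, so (21) follows from (19). Its old weight is at most $r_{j-l-k}=r_{j-l}/\kappa_{j-l}\le r_{j-l}/\kappa_j$. So for the old weights, (21) follows on dividing the last inequality of (19) by $\kappa_j$.

Consequently,
$$\|u-y\|_w\le\tfrac12\max\{1,\|y\|_w\}.$$
It follows that $u$ is an affine coordinate system on $\operatorname{aff}F$, and that
$$\|y\|_w\le\max\{1,2\|u\|_w\},\qquad\|u\|_w\le\tfrac32\max\{1,\|y\|_w\}. \tag{22}$$
On the hyperplane $Z=\{y_s=0\}$, the same conclusions hold with the component $j=s-k$ removed from both $u$ and $y$.

**Step 2: The boundary of group $s$.** By Step 1, $Z$ is a graph
$$u_{s-k}=z_0+\sum_{l=1}^{k-1}z_lu_{s-l}.$$
Take a point of $Z$ with $|u_{s-l}|\le r_{s-k-l}/2$ for $1\le l<k$. By (22) with the old weights, $|y_{s-l}|\le r_{s-k-l}$ there. Then (19) at index $s-k$ gives $|u_{s-k}|\le r_{s-k}/4$. Therefore
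$$|z_0|+\tfrac12\sum_{l=1}^{k-1}|z_l|\,r_{s-k-l}\le r_{s-k}/4. \tag{23}$$

For $1\le l<k$, (19) shows that the coefficient of $y_s$ in $u_{s-l}$ has absolute value at most $r_{s-l}/(4r_{s-k})$. So whenever $|b_l|\le2r_{s-k}/r_{s-k-l}$ for all $l$,
$$\Big|\text{coefficient of }y_s\text{ in }\sum_{l=1}^{k-1}b_lu_{s-l}\Big|\le\tfrac12\sum_{l=1}^{k-1}\kappa_{s-l}. \tag{24}$$
The function $u_{s-k}-z_0-\sum_lz_lu_{s-l}$ vanishes on $Z$, so it is a multiple of $y_s$. By (20), (23) and (24), the multiple is positive.

Write $z_0+\sum_lz_lu_{s-l}=\zeta(\alpha_0+\langle\alpha,v\rangle)$. Then group $s$ disbelieves the probe $(j,q)$ exactly when
$$j<\psi(q):=\alpha_0+\langle\alpha,q\rangle-\tfrac12|q|^2=\alpha_0+\tfrac12|\alpha|^2-\tfrac12|q-\alpha|^2. \tag{25}$$
Here $\zeta\alpha_0=z_0+3\sum_lz_lr_{s-l}$ and $\alpha_l=z_lr_{s-l}/(\zeta N)$. The definition of $N_l$ gives
$$r_{s-k}\kappa_{s-l}\le\zeta NN_l\le2r_{s-k}\kappa_{s-l}. \tag{26}$$
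From (20), (23) and (26), for every grid point $q$,
$$|\alpha_0|\le\Lambda/4,\qquad|\alpha_l|\le N_l,\qquad\max\{|\alpha|^2,|q|^2\}\le kN^2\le\Lambda/4. \tag{27}$$

**Step 3: Only group $s$ can reject.** A probe with $|j|\le\Lambda$ has $|u_{s-k}|\le2r_{s-k}$, and $2r_{s-l}\le u_{s-l}\le4r_{s-l}$ for $1\le l<k$. By (22) with the current weights, $\|y\|_w\le8$. Now (21) gives
$$c_{s-l}\,y_{s-l}\ge u_{s-l}-2r_{s-l}\ge0 ,$$
so the other pivotal groups believe. By (20), the probe is a valid encoding and the non-pivotal groups believe as well. If the probe is trusted, its regret is at most $Cr_{s-k}$.

By (27), $\psi\le3\Lambda/8$ everywhere and $\psi(0)\ge-\Lambda/4$. Also $\Lambda=28kN/\kappa_s\ge28^2$. The stage therefore passes at least $\Lambda/2$ complete levels, and it ends with a rejection by group $s$ at a level $j\ge-\Lambda$.

**Step 4: The invariant is restored.** Let $(j,q)$ be the rejected pair. Level $j+1$ was passed in full, so $\psi\le j+1$ on the grid, while $\psi(q)>j$. Some grid point is within squared distance $(k-1)/4$ of $\alpha$. By (25),
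$$0<\psi(q)-j\le1,\qquad|q-\alpha|^2\le2+\frac{k-1}4 .$$
The Cauchy–Schwarz inequality then gives $\|q-\alpha\|_1\le k$. On $Z$, the update in Algorithm 1 reads
$$u_s=\zeta\big(\psi(q)-j+\langle\alpha-q,v-q\rangle\big).$$

Take a point of $Z$ with $|y_{s-l}|\le r_{s-l}$ for $1\le l<k$. By (22), $|u_{s-l}|\le\frac32r_{s-l}$, so $|v_l-q_l|\le\frac{11}2N$. Hence
$$|u_s|\le\zeta\big(1+\tfrac{11}2kN\big)\le7k\zeta N=r_s/4 .$$
Maximizing over these points gives the last inequality of (19).

By (26), the coefficients $\zeta Nq_l/r_{s-l}$ in the update satisfy the hypothesis of (24). Thus $|c_s-c_{s-k}|\le\frac12\sum_{l=1}^{k-1}\kappa_{s-l}$. Summing along the residue class of $s$ and using (20) gives $|c_s-1|\le\frac18+\frac1{16}$. This completes the induction.

**Step 5: The cost.** Put $L=Ae^{\mu s}$. From (5),
$$\ln\frac{\kappa_{s-l}}{\kappa_s}=L(1-e^{-k\mu})(1-e^{-l\mu})\le Lkl\mu^2,\qquad\ln\frac1{\kappa_s}\le Lk\mu,\qquad\ln r_{s-k}\le-L(1-k\mu).$$
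Stage $s$ has at most $(2\Lambda+1)\prod_{l=1}^{k-1}(2N_l+1)$ rounds. Its trusted rounds therefore have total regret at most $Ce^{-\chi L}$, where
$$\chi=1-2k\mu-\tfrac12k(k-1)(k+2)\mu^2 .$$
Substituting $1/\mu=\underline c_k+2k$ gives
$$\chi/\mu^2=2k\,\underline c_k-\tfrac12k(k-2)>0 .$$
These costs are summable over $s$, so $R_T\le U^*D_T+C$.

Finally, each completed stage contains exactly one rejection, and stage $s$ lasts at least $\Lambda/2\ge1/\kappa_s$ rounds. If it is completed by round $T$, then $\ln T\ge A(1-e^{-k\mu})e^{\mu s}$. Hence $D_T\le\bar c_k\ln\ln T+C$. ∎

### D. Proof for Theorem IV.1 and Corollary IV.3

*Lower bounds.* Since $D_T\le R_T/U^*$, inequality (4) gives
$$\ln\ln T\le\ln C+\frac{R_T}{\underline c_kU^*}+\ln\ln\frac{2+R_T}\delta .$$
This forces $R_T/U^*\ge(\underline c_k-o(1))\ln\ln T$, with an error term that is uniform over policies and over $\beta$ in the cube. Take expectations, let $T\to\infty$, and then let $\delta\to0$. This proves the lower bound of Corollary IV.3. Its upper bound is Proposition V.1.

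For a fixed policy, letting $\delta\to0$ shows that the conclusion of Theorem IV.1(a) has probability one jointly over the cube and the seed. Countably many such cubes cover the regular populations. Fubini's theorem and Lemma III.1(i) now give (a).

*The global policy.* Cover the regular populations by countably many of the closed cubes from Proposition V.1, and list them as $\mathcal C_1,\mathcal C_2,\dots$. Fix a sequence of test encodings that is dense in $\Sigma$. Play the $j$-th test in round $\lceil\exp\exp\exp j\rceil$.

In all other rounds, run Algorithm 1 for the first cube that contains a population consistent with all test results so far. Start afresh whenever this cube changes. If there is no such cube, or if the algorithm's instruction is undefined or lies outside $\Sigma$, play the encoding that always sends $a$.

Let $\beta$ be regular. The index of the chosen cube is nondecreasing, and it is bounded by the index of any cube containing $\beta$. So it is eventually constant. The final cube contains, for every $j$, a population $\beta^{(j)}$ consistent with the first $j$ tests. A subsequence converges to a population $\beta'$ in that cube.

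We claim that $K(\beta')=K(\beta)$. Both populations are regular, so both polytopes have nonempty interior, and each is the closure of the tests in its interior. A test in $K(\beta)$ lies in $K(\beta^{(j)})$ for large $j$, and hence in $K(\beta')$. Conversely, no $g_i$ is identically zero, so a test interior to $K(\beta')$ satisfies all constraints of $\beta'$ strictly. It therefore lies in $K(\beta^{(j)})$ for large $j$ along the subsequence, and hence in $K(\beta)$. This proves the claim.

The trusted set determines the aggregate feedback, $U^*$, $\sigma^*$ and $k$. The final run of Algorithm 1 thus proceeds exactly as it would for $\beta'$, and Proposition V.1 applies. Adding the tests and the finitely many earlier rounds gives
$$R_T\le U^*\bar c_k\ln\ln T+O(\ln\ln\ln T),$$
which proves (b). ∎

### E. Proof for Corollaries V.2 and V.3

*Corollary V.2(a).* Include in the seed the reader draws and the independent uniform variables that generate the messages. End a stage when a reader from a pivotal group contradicts the message. Given the seed and the history, the time $\tau_i$ at which group $i$ would first do so depends only on $\beta_i$. Also $S\le V_T\le D_T$, and (7) is unchanged. Appendix B therefore gives (4) with $V_T$ in place of $D_T$. Take logarithms, let $\delta\to0$, and cover by cubes as in Appendix D.

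*Corollary V.2(b).* Simulate the policy of Appendix D. Repeat each encoding until either some reader contradicts a message or every group has been seen to follow $b$. This determines whether the encoding is trusted and produces at most one observed contradiction. It takes $O(1/\mathbf P(Y=b))$ rounds in expectation. The only encoding with $\mathbf P(Y=b)=0$ is known to be trusted and is played without repetition.

The simulated sequence is deterministic, and at most $T$ of its terms begin by round $T$. This gives the bound on $V_T$.

For the regret, note that $\mathbf P(Y=b)=\frac12\sum_\theta\phi_\theta\ge Q/2$. The probes of the final run converge to $\sigma^*$, so their expected durations are bounded. Arrange the dense sequence of tests, with repetitions, so that the $j$-th test has $\mathbf P(Y=b)\ge1/(2j)$. The tests then contribute $O((\ln\ln\ln T)^2)$ in expectation. Hence $\mathbf ER_T=O(\ln\ln T)$.

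*Corollary V.3.* The proof of the local statements in Lemma III.1(ii) uses only regularity. Beyond these statements, Appendices B–D use three facts about the model:

- A rejection costs $U^*$, which is bounded away from zero.
- No $g_i$ is identically zero.
- Each constraint has its own parameters, and for a pivotal constraint their map to $\xi_i$ is a submersion.

The first follows from positivity of $U$, and the second from regularity. The third holds because all coefficients of each constraint vary freely. ∎
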